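# Self-Gated Preferential Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferential temporal difference learning (PTD) skips states whose features are unreliable, but it must be told which states those are. We show that this information can be learned from features and rewards alone. We let the preference at each step be a function of that step's own return residual. The resulting algorithm converges with arbitrary linear features, and among bootstrapping rules of this kind only those of PTD form are always stable. We then determine the statistical price of not knowing the preference function. Suppose the features are arbitrarily wrong on an unknown fraction $\varepsilon$ of the steps, in corridors of effective length $L$. For small $K\varepsilon$ and a trajectory of length $n$ that covers the features, the minimax error is of order

$$K\sigma\Big(\sqrt{\varepsilon L}+\frac{1}{(1-\gamma)\sqrt n}\Big),$$

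where $K$ is the leverage of the features and $\sigma$ is the one-step noise. The cost of the unreliable states depends on the length of the corridors, and not on the discount factor or on how wrong the features are. A batch version of the algorithm attains this rate.

## 1. Introduction

Temporal difference (TD) learning (Sutton, 1988) improves the prediction at one state using the prediction at the next. When the features of a state are aliased or corrupted, both uses of that state do harm. Updating it damages shared weights, and bootstrapping from it damages the targets of earlier states.

Anand and Precup (2021) address this with a preference function $\beta(s)\in[0,1]$, which controls how much a state is updated and how much it is bootstrapped from. They prove convergence for a fixed $\beta$, set $\beta$ by hand in their experiments, and leave learning it as an open direction. Learning it raises two difficulties:

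**1. Stability.** A preference computed from the agent's errors changes with the weights. The expected update is then nonlinear, and the key-matrix argument for a fixed $\beta$ no longer applies.

**2. Detection.** A large residual may signal a bad representation or ordinary randomness. One-step errors see only the changes in the representation error, which can build up gradually along a corridor. Monte Carlo residuals see the error itself, but carry the noise of the whole horizon.

In this paper, we introduce *self-gated PTD*. Each state absorbs part of its residual and passes the remainder to its predecessor. We prove that this rule always converges (Theorem 1), and that splitting the residual in this way is necessary for stability (Theorem 2). With a clipping gate, the residual tracks the unknown representation error, which gives an error bound free of the horizon (Theorem 3). Our main result is the finite-sample minimax rate for policy evaluation with an unknown set of unreliable states (Theorem 4).

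## 2. Preliminaries and Notation

A fixed policy induces a Markov chain $(s_t)$ on a finite set, with transition matrix $P$, rewards $r_{t+1}=r(s_t,s_{t+1})$ and discount $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. The learner observes only the rewards and the features $\phi_t=\phi(s_t)\in\mathbb R^k$. Distinct states may share a feature vector, and the state may include actions and finite-valued sensor noise.

**Assumption 1.** The chain is irreducible, and the matrix $\Phi$ with rows $\phi(s)^T$ has full column rank.

Unless stated otherwise, expectations refer to the two-sided stationary chain. Let $V_t$ be the true value of $s_t$ and let $v_t=\phi_t^Tw$ be its estimate. Define

$$\delta_t=r_{t+1}+\gamma v_{t+1}-v_t,\qquad \xi_t=r_{t+1}+\gamma V_{t+1}-V_t .$$

The noise $\xi_t$ has mean zero given the states up to time $t$. We measure errors by $\|w\|_\Phi=\max_s|\phi(s)^Tw|$. With $\Sigma=\mathbb E[\phi_t\phi_t^T]$, the *leverage* of the features is $\max_s\phi(s)^T\Sigma^{-1}\phi(s)$.

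Given preferences $\beta_t$, PTD moves $w$ along $\beta_t(G^\beta_t-v_t)\phi_t$, where

$$G_t^\beta=r_{t+1}+\gamma\big[\beta_{t+1}v_{t+1}+(1-\beta_{t+1})G^\beta_{t+1}\big].$$

## 3. Self-Gated Preferential TD Learning

A *gate* is a nondecreasing, 1-Lipschitz function $\psi:\mathbb R\to\mathbb R$ with $y\psi(y)>0$ for $y\ne0$. Let $y_t=G_t^\beta-v_t$ be the return residual. We choose the preference

$$\beta_t=\psi(y_t)/y_t\in(0,1],$$

with any value when $y_t=0$. This choice is not circular, because $y_t$ involves only later preferences. Writing $\chi(y)=y-\psi(y)$, the PTD return becomes

$$y_t=\delta_t+\gamma\,\chi(y_{t+1}), \tag{1}$$

and the expected update is

$$F(w)=\mathbb E[\psi(y_t)\phi_t]. \tag{2}$$

The function $\chi$ is also nondecreasing and 1-Lipschitz, so (1) has a unique bounded solution along every trajectory. A linear gate gives PTD with a constant preference.

> **Algorithm 1: Self-gated PTD**
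>
> For $j=1,2,\dots$:
> 1. Observe the next $n_j$ transitions, indexed by $t=0,\dots,n_j-1$.
> 2. Using the weights $w_j$, set $y_{n_j}=0$ and compute (1) backwards.
> 3. Set $w_{j+1}=w_j+\frac{\alpha_j}{n_j}\sum_{t<n_j}\psi(y_t)\phi_t$.

The algorithm costs $O(k)$ operations per transition and learns no auxiliary weights.

## 4. Convergence of Self-Gated PTD

**Assumption 2.** The step sizes $\alpha_j>0$ and the block lengths satisfy $\sum_j\alpha_j=\infty$, $\sum_j\alpha_j^2<\infty$ and $\sum_j\alpha_j/n_j<\infty$.

For example, $\alpha_j=1/j$ and $n_j=\lceil\log^2(j+1)\rceil$ qualify. The first lemma replaces positive definiteness of the key matrix.

**Lemma 1.** *Let $\psi$ be nondecreasing and 1-Lipschitz with $\psi(0)=0$, and let $\mu=1/(2\mathbb E\|\phi_t\|^2)$. For all $w,w'$,*

$$\langle F(w)-F(w'),\,w-w'\rangle\le-\mu\|F(w)-F(w')\|^2 .$$

*In particular, $F$ is Lipschitz and its zeros form a convex set.*

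*Proof.* Put $p_t=\psi(y_t)$, $u_t=\chi(y_t)$ and $f_t=v_t+u_t$. Since $y_t=p_t+u_t$, equation (1) says

$$p_t=r_{t+1}+\gamma f_{t+1}-f_t. \tag{3}$$

Let $\Delta$ denote the difference between a quantity at $w$ and at $w'$. Both $\psi$ and $\chi$ are nondecreasing, so $\Delta p_t\Delta u_t\ge0$. By (3) and stationarity,

$$\mathbb E[\Delta p_t\Delta v_t]\le\mathbb E[\Delta p_t\Delta f_t]=-\tfrac12\mathbb E[(\Delta p_t)^2]-\tfrac{1-\gamma^2}{2}\mathbb E[(\Delta f_t)^2].$$

The left side is $\langle\Delta F,\Delta w\rangle$, and $\|\Delta F\|^2\le\mathbb E\|\phi_t\|^2\,\mathbb E[(\Delta p_t)^2]$. This proves the inequality.

For convexity, take a point between two zeros and apply the inequality against each of them. A convex combination of the two left sides vanishes, so $F$ vanishes at that point. ∎

**Lemma 2.** *For every gate, $F$ has a zero.*

The proof is in Appendix A.1.

**Theorem 1.** *Under Assumptions 1 and 2, for every gate, initial state and initial weight vector, Algorithm 1 converges almost surely to a zero of $F$.*

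The proof combines Lemmas 1 and 2 with a supermartingale argument, and is given in Appendix A.1.

One could instead choose the update and the bootstrapping separately. Define a *residual rule* to be any pair $(\psi,\chi)$ used in (1) and (2), subject to three conditions:

- $\psi$ is nondecreasing, Lipschitz and not identically zero.
- $\chi$ is nondecreasing and 1-Lipschitz.
- $\psi(0)=\chi(0)=0$.

Thus the update weight $\psi(y)/y$ and the trace parameter $\chi(y)/y$ may depend on the residual in unrelated ways. Call the rule *stable* if every zero of $F$ is a Lyapunov stable equilibrium of $\dot w=F(w)$, for every problem satisfying Assumption 1 and every $\gamma<1$.

**Theorem 2.** *A residual rule is stable if and only if $\chi(y)=y-\kappa\psi(y)$ for some constant $\kappa\ge0$.*

The proof is in Appendix A.1. Any failure of this identity produces a repelling fixed point on a deterministic cycle with one feature.

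**Consequences.** The case $\kappa=0$ is Monte Carlo regression. The case $\kappa>0$ is PTD with preference $\kappa\psi(y)/y$, up to a rescaling of the step size. So a stable residual rule that bootstraps at all must be of PTD form.

## 5. The Price of an Unknown Preference Function

Fix a reference vector $w^\circ$ and a tolerance $\eta\ge0$. Let $a_t=V_t-\phi_t^Tw^\circ$ be the representation error. Call step $t$ *unreliable* if $|a_t|>\eta$, and let $I_t$ be the indicator of this event. An oracle would use the preference $1-I_t$. We place no bound on $a_t$ at unreliable steps.

To measure how these steps cluster, define

$$B_t=\sup_{m\ge0}\ \sum_{i=0}^{m-1}\gamma^i\big(I_{t+i}-\tfrac16\big).$$

**Assumption 3.** $\mathbb E[\xi_t^2]\le\sigma^2$, $\mathbb E[I_t]\le\varepsilon$ and $\mathbb E[B_t]\le\varepsilon L$, where $1\le L\le H$.

We call $L$ the *effective corridor length*. The choice $L=H$ is always valid, because $B_t\le\sum_i\gamma^iI_{t+i}$.

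Suppose instead that unreliable steps come in runs of length at most $\ell$, separated by at least $5\ell$ reliable steps. Then

$$\mathbb E[B_t]\le\tfrac52\,\ell\,\mathbb E[I_t], \tag{4}$$

whatever the discount. Indeed, discounting can only lower the supremum, by Abel summation. Without discounting, a run of length $m$ contributes $\frac56\sum_{j\le m}j+\frac16\sum_{j<5m}j=\frac52m^2$ to $\sum_tB_t$.

Let $\operatorname{clip}_c$ denote projection onto $[-c,c]$. In this section we use

$$\psi(y)=\tfrac1L\operatorname{clip}_c(y),\qquad \hat a_t=y_t-\operatorname{clip}_c(y_t). \tag{5}$$

The learned preference is then $\beta_t=\frac1L\min\{1,c/|y_t|\}$. We will show that $\hat a_t$ estimates $a_t$.

### 5.1 The residual tracks the representation error

Recursion (1) runs backwards in time, while the noise is a martingale difference only forwards in time. The next lemma bridges this gap using only a second moment.

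**Lemma 3.** *For $\theta>0$,*

$$\mathbb E\sup_{m\ge0}\Big(\Big|\sum_{i=0}^{m-1}\xi_{t+i}\Big|-\theta m\Big)\le\frac{6\sigma^2}{\theta}.$$

The proof, in Appendix A.1, compares the supremum with two queues that run forwards in time. Let $M_t(c)$ denote this supremum for $\theta=c/(4L)$. It is nonincreasing in $c$, and $\mathbb E M_t(c)\le24\sigma^2L/c$.

**Lemma 4.** *If $\eta+\|w-w^\circ\|_\Phi\le c/4$, then almost surely*

$$|a_t-\hat a_t|\le\eta+c\Big(2I_t+\frac{3}{2L}B_{t+1}\Big)+M_t(c). \tag{6}$$

*The same bound holds for $t<n$ when (1) is started from $y_n=0$, provided $I_n=0$.*

*Proof.* Let $\theta=c/L$, $x_t=\phi_t^T(w-w^\circ)$ and $b_t=V_t-v_t=a_t-x_t$. At reliable steps, $|b_t|\le c/4$. Put $z_t=y_t-b_t$. Since $\delta_t=\xi_t+b_t-\gamma b_{t+1}$,

$$z_t=\xi_t+\gamma\big(z_{t+1}-\psi(z_{t+1}+b_{t+1})\big).$$

We claim that for every real $z$,

$$z-\psi(z+b_t)\le\max\{z,\tfrac34c\}-\tfrac12\theta+\tfrac32\theta I_t .$$

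At an unreliable step this follows from $|\psi|\le\theta$. At a reliable step, the left side is nondecreasing in $z$, and $\psi(z+b_t)\ge\theta/2$ for $z\ge3c/4$. This proves the claim.

Set $Z_t=(z_t-\frac34c)^+$. The claim and $\frac34c\ge\frac12\theta$ give

$$Z_t\le\big(\xi_t-\tfrac12\theta+\tfrac32\theta I_{t+1}+\gamma Z_{t+1}\big)^+ .$$

Now let

$$M_t^+=\sup_{m\ge0}\sum_{i<m}\big(\xi_{t+i}-\tfrac14\theta\big),\qquad U_t=M_t^++\tfrac32\theta B_{t+1}\ge0 .$$

The definitions imply $M_t^+\ge\xi_t-\frac14\theta+M_{t+1}^+$ and $B_{t+1}\ge I_{t+1}-\frac16+\gamma B_{t+2}$. Hence

$$U_t\ge\xi_t-\tfrac12\theta+\tfrac32\theta I_{t+1}+\gamma U_{t+1}.$$

It follows that $(Z_t-U_t)^+\le\gamma(Z_{t+1}-U_{t+1})^+$. On an infinite trajectory $Z$ is bounded, so $Z_t\le U_t$.

For the truncated recursion, $z_{n-1}=\xi_{n-1}-\gamma b_n$ with $|b_n|\le c/4$. Thus $Z_{n-1}\le(\xi_{n-1}-c/2)^+\le U_{n-1}$, and backward induction gives the same conclusion.

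Applying the argument also to $-z_t$, we obtain

$$\big(|z_t|-\tfrac34c\big)^+\le M_t(c)+\tfrac32\theta B_{t+1}.$$

At a reliable step, $|a_t|\le\eta$ and $|\hat a_t|=(|y_t|-c)^+\le(|z_t|-\frac34c)^+$. At an unreliable step,

$$|a_t-\hat a_t|=|x_t-z_t+\operatorname{clip}_c(y_t)|\le2c+\big(|z_t|-\tfrac34c\big)^+.$$

Both cases give (6). ∎

The size of $a_t$ does not appear on the right of (6). Taking expectations,

$$\mathbb E|a_t-\hat a_t|\le\mathcal E:=\eta+\tfrac72\varepsilon c+\frac{24\sigma^2L}{c}. \tag{7}$$

### 5.2 Accuracy of the limit

Consider PTD with the constant preference $\beta_0=1/L$. Its stationary trace is $e_t=\gamma(1-\beta_0)e_{t-1}+\beta_0\phi_t$. Define

$$h_t=e_t-\gamma e_{t-1},\qquad A=\mathbb E[h_t\phi_t^T],\qquad \Lambda=\max_s\ \operatorname{ess\,sup}|\phi(s)^TA^{-1}h_t| .$$

Here $A$ is the usual key matrix, and $\Lambda$ is the analogue of leverage for TD.

**Lemma 5.** *The matrix $A$ is positive definite. Suppose further that the leverage is at most $K$, that the features span the constant function, and that every nonconstant $\phi_t^Tw$ has lag-one autocorrelation at most $\rho\in[0,1)$. Then $\Lambda\le8K/(1-\rho^2)$ for all $\gamma$ and $L$.*

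The proof is in Appendix A.1.

**Theorem 3.** *Under Assumptions 1–3, use the gate (5) and suppose that $\eta+\Lambda\mathcal E<c/4$. Then the limit $w_\infty$ of Algorithm 1 satisfies $\|w_\infty-w^\circ\|_\Phi\le\Lambda\mathcal E$.*

*In particular, if $\eta=0$, $\sigma>0$, $0<\Lambda\varepsilon\le1/25$ and $c=3\sigma\sqrt{L/\varepsilon}$, then*

$$\|w_\infty-w^\circ\|_\Phi\le19\,\Lambda\,\sigma\sqrt{\varepsilon L}.$$

*Proof.* Let $g_t=\operatorname{clip}_c(y_t)$ and $q_t=a_t-\hat a_t-\phi_t^T(w-w^\circ)$. We have $y_t=g_t+\hat a_t$ and $\chi(y_t)=(1-\beta_0)g_t+\hat a_t$, so (1) becomes

$$g_t=\xi_t+q_t-\gamma q_{t+1}+\gamma(1-\beta_0)g_{t+1}.$$

Unroll this equation, and use stationarity and $\mathbb E[e_t\xi_t]=0$:

$$F(w)=\mathbb E[\beta_0g_t\phi_t]=\mathbb E[e_t(\xi_t+q_t-\gamma q_{t+1})]=\mathbb E[h_tq_t].$$

Therefore

$$T(w):=w+A^{-1}F(w)=w^\circ+A^{-1}\mathbb E[h_t(a_t-\hat a_t)].$$

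By (7), the continuous map $T$ sends the $\|\cdot\|_\Phi$-ball of radius $c/4-\eta$ around $w^\circ$ into the strictly smaller ball of radius $\Lambda\mathcal E$. Brouwer's theorem gives a zero of $F$ in the smaller ball. Moreover, every zero in the larger ball lies in the smaller one. The zeros form a convex set, so all of them lie in the smaller ball. Theorem 1 completes the proof of the first statement.

For the second, substitution gives $\mathcal E=18.5\,\sigma\sqrt{\varepsilon L}$, and $\Lambda\mathcal E<c/4$. ∎

**Consequences.** The limit also identifies the unreliable steps. Suppose $\eta=0$ and $|a_t|\ge d$ at every unreliable step. By (7) and Markov's inequality, the test $|\hat a_t|>d/2$ disagrees with $I_t$ with probability at most $2\mathcal E/d$.

### 5.3 The minimax rate

A batch method replaces $\Lambda$ by the ordinary leverage. It uses the self-gated residual to estimate the representation error, subtracts this estimate from the return, and refits. Let $\hat\Sigma=\frac1n\sum_{t<n}\phi_t\phi_t^T$ and

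$$c_*=\sigma\sqrt{L/\varepsilon}+640KH\sigma/\sqrt n .$$

> **Algorithm 2: Batch self-gating**
>
> Input: a trajectory of length $n$, and any $c_0\ge\max\{c_*,4\|w^\circ\|_\Phi\}$.
>
> Set $w_0=0$ and $J=\lceil\log_2(c_0/c_*)\rceil+\lceil\log_4(1/\varepsilon)\rceil$. For $j=0,\dots,J-1$:
> 1. Using $w_j$ and $c=c_j$, compute $\hat a_t$ from (1) and (5), starting from $y_n=0$.
> 2. Compute $G_t=r_{t+1}+\gamma G_{t+1}$, starting from $G_n=\phi_n^Tw_j$.
> 3. Set $w_{j+1}=\hat\Sigma^{-1}\frac1n\sum_{t<n}\phi_t(G_t-\hat a_t)$ and $c_{j+1}=\max\{c_j/2,c_*\}$.

The initial bound $c_0$ affects only the number of passes.

Fix parameters with

$$K\ge12,\qquad \sigma>0,\qquad 0<K\varepsilon\le10^{-6},\qquad 1\le L\le H,\qquad n\ge8KH.$$

Let $\mathcal C$ be the class of problems that satisfy Assumptions 1 and 3 with $\eta=0$, have leverage at most $K$, and satisfy $\mathbb P(\hat\Sigma\succeq\Sigma/2)\ge0.99$. The last condition says that the trajectory covers the features. It is the only way in which mixing enters. We can now state the main theorem.

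**Theorem 4.** *Let*

$$\mathcal R=K\sigma\Big(\sqrt{\varepsilon L}+\frac{1}{(1-\gamma)\sqrt n}\Big),$$

*and suppose the data are one stationary trajectory of length $n$.*

*(a) On every problem in $\mathcal C$, Algorithm 2 satisfies $\|w_J-w^\circ\|_\Phi\le C\mathcal R$ with probability at least $0.9$, where $C$ is an absolute constant.*

*(b) For every estimator $\hat w$ based on the features and rewards, there is a problem in $\mathcal C$ on which $\|\hat w-w^\circ\|_\Phi\ge\mathcal R/56$ with probability at least $1/3$.*

Part (a) follows by applying Lemma 4 at each threshold $c_j$. For the first term of part (b), we construct two corridor problems that generate identical observations. The complete proof is in Appendix A.1. We have not optimized the constants.

**Consequences.** The second term of $\mathcal R$ is unavoidable even when all states are reliable. The first term persists with infinite data and is the price of not knowing where to skip. Under the conditions of Theorem 3 and Lemma 5, Algorithm 1 attains this first term up to a factor $O(1/(1-\rho^2))$.

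Some bound on $K\varepsilon$ is necessary. A state of probability $1/K$ can carry its own indicator feature. If that state may be unreliable, its weight in $w^\circ$ is not identifiable.

## 6. Related work

The coupling between updating and bootstrapping is due to Anand and Precup (2021), and is related to emphasis (Sutton et al., 2016). Chelu et al. (2022) give further stable couplings. These analyses take the selection signal as given, so it does not depend on the weights being learned.

White and White (2016), Xu et al. (2018) and Riquelme et al. (2019) adapt bootstrapping from data. To our knowledge, they give no global convergence or minimax guarantee for the coupled learning process. Ma et al. (2022) use a nonlinear backward return for offline control. Mou and Qian (2024) compare tabular TD with bootstrapping on subgraphs. Weisz et al. (2023) learn which states to skip in control, assuming approximate linear realizability at every state. Classical bounds for misspecified features (Tsitsiklis and Van Roy, 1997; Mou et al., 2023) scale with the mean squared approximation error, which is unbounded in our setting.

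The closest work in motivation is Patterson et al. (2023), who use Huber Bellman errors to limit the influence of aliased states. They develop gradient methods with a second estimator, and do not give a recovery rate for sparse misspecification. Zhang et al. (2022) and Maity and Mitra (2025) study corrupted transitions or rewards. A bias in the mean reward is multiplied by $H$ in the value. In our model the rewards are intact, and the representation error telescopes along a corridor.

We borrow several ideas. Clipping comes from Huber (1964). Its interpretation as estimating sparse errors appears in She and Owen (2011), and iterative residual thresholding appears in Bhatia et al. (2017). Passing on an unused remainder resembles error feedback (Seide et al., 2014). Bertsekas (2011) relates TD to monotone variational inequalities. The first step of Lemma 3 is the queueing argument of Kingman (1962).

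## 7. Illustrations

**One aliased state.** Consider a deterministic cycle of $N\ge15$ states with the single feature $\phi\equiv1$. One state has value $d\neq0$ and all others have value zero. The rewards are $r_{t+1}=V_t-\gamma V_{t+1}$, and we take $w^\circ=0$.

Every TD($\lambda$) method has the fixed point $d/N$, which is unbounded as $d$ grows. The same holds for PTD with any positive preference computed from the current features. In Theorem 3 we can take $\sigma=\eta=0$, $\varepsilon=1/N$, $L=\min\{5/2,H\}$ and $\Lambda=1$. Self-gated PTD therefore has error at most $7c/(2N)$, for every $d$ and $\gamma$.

**Short corridors and long horizons.** The Monte Carlo return has noise variance $\mathbb E[\xi_t^2]/(1-\gamma^2)$. The usual robust regression guarantee, a standard deviation times $\sqrt\varepsilon$, thus has order $\sigma\sqrt{\varepsilon H}$. This corresponds to the worst case $L=H$ of our bound. For separated corridors of length $\ell<H$, equation (4) and Theorem 4 improve the asymptotic guarantee by a factor of order $\sqrt{H/\ell}$.

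## 8. Conclusions and Future Work

The preference function of PTD can be computed from the return residual without losing convergence. When unreliable states are rare, the same residual supports minimax-optimal value estimation, however wrong their features are.

Three limitations remain. First, the accuracy results do not cover tasks in which most states are unreliable, such as the long corridors in the experiments of Anand and Precup. Second, the optimal tuning uses bounds on $\sigma$, $\varepsilon$ and $L$ (and on $K$ in Algorithm 2), although convergence requires none. Third, the gate uses hindsight, so Algorithm 1 stores a slowly growing block of transitions. A version with constant memory, and extensions to control, are open.

## A. Appendix

### A.1 Proofs

Below, $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

**Proof of Lemma 2.** Use the notation of (3), and let $b=\min\{\psi(1),-\psi(-1)\}>0$. The number $u_t$ lies between $0$ and $y_t$, so

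$$p_tu_t\ge\psi(u_t)u_t\ge\max\{0,\,b(|u_t|-1)\}.$$

By (3),

$$\langle F(w),w\rangle=\mathbb E[p_tf_t]-\mathbb E[p_tu_t]\le\|r\|_2\|f\|_2-(1-\gamma)\|f\|_2^2-\mathbb E[p_tu_t].$$

If the left side is nonnegative, then $\|f\|_2\le H\|r\|_2$ and $\mathbb E|u_t|\le1+H\|r\|_2^2/b$. These inequalities bound $\mathbb E|v_t|$, which is a norm of $w$ by Assumption 1. Hence $\langle F(w),w\rangle<0$ on every sufficiently large sphere, and Brouwer's theorem gives a zero. ∎

**Proof of Theorem 1.** Here $C$ denotes constants that depend on the problem. Both the truncated and the untruncated residuals are bounded by $C(1+\|w\|)$. In a block of length $n$, they differ at time $t$ by at most $C\gamma^{n-t}(1+\|w\|)$.

For the untruncated residual, let $\bar g_w(s)=\mathbb E[\psi(y_0)\phi_0\mid s_0=s]$. Its stationary mean is $F(w)$. If $d_\pi$ is the stationary distribution, then $\sum_{t<n}(P^t-\mathbf 1d_\pi^T)$ is bounded uniformly in $n$, since the chain is finite and irreducible.

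Conditionally on the history $\mathcal F_j$ at the start of block $j$, the update direction therefore has mean within $C(1+\|w_j\|)/n_j$ of $F(w_j)$. Its norm is at most $C(1+\|w_j\|)$.

Fix a zero $w^*$ of $F$, and put $X_j=\|w_j-w^*\|^2$ and $\tau_j=C(\alpha_j^2+\alpha_j/n_j)$. By Lemma 1,

$$\mathbb E[X_{j+1}\mid\mathcal F_j]\le(1+\tau_j)X_j+\tau_j-2\mu\alpha_j\|F(w_j)\|^2 .$$

The Robbins–Siegmund theorem shows that, almost surely, $X_j$ converges and $\sum_j\alpha_j\|F(w_j)\|^2<\infty$. Apply this to a countable dense set of zeros. By approximation, $\|w_j-w^*\|$ then converges for all zeros simultaneously.

The iterates are bounded and $\sum_j\alpha_j=\infty$, so some subsequence converges to a zero. The distance to that zero converges, and its limit must be $0$. ∎

**Proof of Theorem 2.** *Sufficiency.* If $\kappa>0$, apply Lemma 1 to $\kappa\psi=\mathrm{id}-\chi$. If $\kappa=0$, then $\Delta y_t=-\Delta v_t$, so $\mathbb E[\Delta\psi(y_t)\Delta v_t]\le0$. In both cases, the distance to any zero is nonincreasing along the flow.

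*Necessity.* Let $z$ and $z'$ be points at which both functions are differentiable. Put

$$(m,b)=(\psi'(z),\,1-\chi'(z)),\qquad (m',b')=(\psi'(z'),\,1-\chi'(z')).$$

Suppose $mb'<m'b$. We construct a repelling zero.

Let $N=4n$. On $0\le t<N$, let $(\bar y_t,\zeta_t)$ take the four values

$$(z,+1),\quad(z',+1),\quad(z,-1),\quad(z',-1)$$

in this order, each for $n$ consecutive steps. Extend the sequences by $\bar y_{t+N}=\bar y_t$ and $\zeta_{t+N}=-\zeta_t$. Write $m_t=\psi'(\bar y_t)$ and $b_t=1-\chi'(\bar y_t)$.

On a deterministic cycle of length $2N$, define the rewards and the scalar feature by

$$r_{t+1}=\bar y_t-\gamma\chi(\bar y_{t+1}),\qquad \phi_t=\zeta_t+\sum_{j\ge1}\gamma^jb_{t+j}\zeta_{t+j}.$$

At $w=0$ the residuals are $\bar y_t$. Since $\phi_{t+N}=-\phi_t$, we have $F(0)=0$. The features satisfy

$$\phi_t-\gamma\phi_{t+1}=\zeta_t-\gamma(1-b_{t+1})\zeta_{t+1}.$$

The residuals are Lipschitz in $w$, so linearizing (1) gives $y_t=\bar y_t-w\zeta_t+o(w)$. Hence

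$$-NF'(0)=\sum_{t<N}m_t\zeta_t\phi_t .$$

For $0\le t<N$,

$$\phi_t-\zeta_t=\frac1{1+\gamma^N}\sum_{j=1}^N\gamma^jb_{t+j}\zeta_{t+j}\ \longrightarrow\ \sum_{t<j<N}b_j\zeta_j\qquad(\gamma\uparrow1),$$

where the limit uses $\sum_{j<N}b_j\zeta_j=0$. Summing over the four blocks,

$$-NF'(0)\longrightarrow n^2(mb'-m'b)+n(2m+2m'-mb-m'b').$$

This is negative for large $n$. For such an $n$ and for $\gamma$ close to $1$, we get $F'(0)>0$, so the zero is unstable.

Stability therefore forces $mb'=m'b$ for every pair of differentiability points, as the two points can be interchanged. Since $\psi$ is Lipschitz and nonconstant, we can fix $z'$ with $m'>0$. Set $\kappa=b'/m'\ge0$. Then $1-\chi'=\kappa\psi'$ almost everywhere, and integration from $0$ finishes the proof. ∎

**Proof of Lemma 3.** Let $\theta_0=\theta/3$ and define

$$W_t^\pm=\sup_{m\ge0}\Big(\pm\sum_{i=1}^m\xi_{t-i}-\theta_0m\Big).$$

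Let $W_t^{(j)}$ be $W_t^+$ with the supremum restricted to $m\le j$. Then $W_{t+1}^{(j+1)}=(W_t^{(j)}+\xi_t-\theta_0)^+$, which implies

$$\big(W_{t+1}^{(j+1)}\big)^2+2\theta_0W_{t+1}^{(j+1)}\le\big(W_t^{(j)}+\xi_t\big)^2 .$$

The cross term on the right has mean zero. Take expectations, use stationarity, and average over $j$. Monotone convergence gives $\mathbb EW_t^+\le\sigma^2/(2\theta_0)$. The same bound holds for $W_t^-$.

Thus $D_t=W_t^++W_t^-$ satisfies

$$\mathbb ED_t\le\frac{3\sigma^2}\theta,\qquad D_{t+1}\ge D_t-2\theta_0,\qquad \Big|\sum_{i<m}\xi_{t+i}\Big|\le D_{t+m}+\theta_0m .$$

Suppose the supremum in the lemma exceeds $x\ge0$. Then $D_{t+m}>x+2\theta_0m$ for some $m$. It follows that $D_{t+i}>x$ for all $m\le i\le2m$, which is more than half of the indices in $[0,2m]$.

By the maximal ergodic inequality, this event has probability at most $2\,\mathbb P(D_t>x)$. Integrating over $x$ gives the bound $2\,\mathbb ED_t\le6\sigma^2/\theta$. ∎

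**Proof of Lemma 5.** For $u\in\mathbb R^k$, let $x_t=u^T\phi_t$, $E_t=u^Te_t$ and $d_t=x_t-\gamma E_{t-1}$. Then

$$u^Th_t=\beta_0d_t,\qquad E_t=\gamma E_{t-1}+\beta_0d_t,\qquad x_{t+1}-\gamma x_t=d_{t+1}-\gamma(1-\beta_0)d_t .$$

Squaring the middle identity and using stationarity gives $\gamma\,\mathbb E[d_tE_{t-1}]\ge-\frac{\beta_0}2\|d\|_2^2$. The last identity gives $\|x_{t+1}-\gamma x_t\|_2\le(2-\beta_0)\|d\|_2$. Hence

$$u^TAu=\beta_0\mathbb E[d_tx_t]\ge\beta_0\big(1-\tfrac{\beta_0}2\big)\|d\|_2^2\ge\tfrac{\beta_0}4\|x_{t+1}-\gamma x_t\|_2^2 .$$

The right side is positive for $u\ne0$, so $A$ is positive definite.

Both $\Lambda$ and the leverage are invariant under invertible linear changes of features. We may therefore take $\phi=(1,\tilde\phi)$, where $\tilde\phi$ has mean zero, identity covariance and $\|\tilde\phi\|^2\le K-1$. The first coordinate of $h_t$ is then a positive constant. So $A$ is block diagonal, and its first block contributes exactly $1$ to $\phi(s)^TA^{-1}h_t$.

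On the second block $\tilde A$, every unit vector $u$ satisfies

$$u^T\tilde Au\ge\tfrac{\beta_0}4(1+\gamma^2-2\gamma\rho)\ge\tfrac{\beta_0}4(1-\rho^2).$$

Also $\|\tilde h_t\|=\beta_0\|\tilde\phi_t-\gamma\tilde e_{t-1}\|\le2\beta_0\sqrt{K-1}$. Therefore $\Lambda\le1+8(K-1)/(1-\rho^2)\le8K/(1-\rho^2)$. ∎

**Proof of Theorem 4(a).** Define

$$\nu=\frac1n\sum_{i<n}\Big(\sum_{t=0}^i\gamma^{i-t}\phi_t\Big)\xi_i .$$

The summands are martingale differences, so $\mathbb E[\nu^T\Sigma^{-1}\nu]\le KH^2\sigma^2/n$.

Each of the following five events has probability at least $0.99$. The first two do so by assumption, and the others by Markov's inequality and Lemma 3.

1. $\hat\Sigma\succeq\Sigma/2$.
2. $I_n=0$.
3. $\frac1n\sum_{t<n}\big(2I_t+\frac3{2L}B_{t+1}\big)\le350\varepsilon$.
4. $\frac1n\sum_{t<n}M_t(c_*)\le2400\sigma^2L/c_*$.
5. $\nu^T\Sigma^{-1}\nu\le100KH^2\sigma^2/n$.

We work on their intersection. Let $E_j=\|w_j-w^\circ\|_\Phi$. Since $I_n=0$ and $\eta=0$, the returns in pass $j$ satisfy

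$$G_t-\hat a_t-\phi_t^Tw^\circ=(a_t-\hat a_t)+\sum_{i=t}^{n-1}\gamma^{i-t}\xi_i+\gamma^{n-t}\phi_n^T(w_j-w^\circ).$$

We bound the effect of each term on $E_{j+1}$. Event 1 gives $|\phi(s)^T\hat\Sigma^{-1}\phi_t|\le2K$.

- If $E_j\le c_j/4$, then Lemma 4 and events 3 and 4 bound the contribution of the first term by $700K\varepsilon c_j+4800K\sigma^2L/c_*$. Here we use $M_t(c_j)\le M_t(c_*)$.
- The second term contributes $\|\hat\Sigma^{-1}\nu\|_\Phi\le20KH\sigma/\sqrt n$.
- The third term contributes at most $2KHE_j/n\le E_j/4$.

Thus, whenever $E_j\le c_j/4$,

$$E_{j+1}\le\tfrac14E_j+R(c_j),\qquad R(c)=700K\varepsilon c+\frac{4800K\sigma^2L}{c_*}+\frac{20KH\sigma}{\sqrt n}. \tag{8}$$

The definition of $c_*$ gives $\sigma^2L/c_*\le\varepsilon c_*$ and $20KH\sigma/\sqrt n\le c_*/32$. Hence, for $c\ge c_*$,

$$R(c)\le\big(5500K\varepsilon+\tfrac1{32}\big)c\le\frac{c}{16}.$$

So $E_j\le c_j/4$ implies $E_{j+1}\le c_j/8\le c_{j+1}/4$. The condition holds at $j=0$, and therefore at every pass.

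After $\lceil\log_2(c_0/c_*)\rceil$ passes, the threshold equals $c_*$. Applying (8) to the remaining passes gives

$$E_J\le\tfrac14\varepsilon c_*+\tfrac43R(c_*)\le2R(c_*).$$

Finally, $\sigma^2L/c_*\le\sigma\sqrt{\varepsilon L}$ and $K\varepsilon\le10^{-6}$ imply $R(c_*)\le5500\,\mathcal R$. ∎

**Proof of Theorem 4(b).** We give one pair of problems for each term of $\mathcal R$.

In both pairs, the agent travels around a cycle of $N\le n$ positions. It receives one random payout per lap, independently across laps, and all other rewards are zero. The state just after the payout is duplicated to record the outcome. The feature is a scalar function of the position, with maximum $1$.

Consequently $\|w\|_\Phi=|w|$, and $\hat\Sigma\ge\lfloor n/N\rfloor N\Sigma/n\ge\Sigma/2$ surely. Supplying a common value of $c_0$ for the two problems does not affect the arguments.

*The corridor term.* Let

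$$\ell=\lceil L/4\rceil,\qquad N=\lfloor K/2\rfloor\ell,\qquad q=\frac{\varepsilon N}{3\ell}\in(0,1),\qquad d=\sigma\sqrt{N/q}.$$

Then $\ell\le L$, $N\ge6\ell$ and $N\ge K\ell/3$.

Positions $j=1,\dots,\ell$ form a corridor with features $\gamma^{\ell-j}$. All other features are zero. Since $\ell-1<H/4$, we have $\gamma^{2(\ell-j)}\ge1/2$. The leverage is thus at most $2N/\ell\le K$. On leaving the corridor, the agent receives $d(Z-q)$, where $Z$ is Bernoulli($q$).

In the first problem, $Z$ is drawn on leaving the corridor. All values are zero, so $w^\circ=0$ and no state is unreliable.

In the second problem, $Z$ is drawn on entering the corridor, and selects one of two parallel corridors with identical features. Values are zero outside the corridors and $\gamma^{\ell-j}d(Z-q)$ inside them. With $w^\circ=-dq$, the unreliable states are exactly those with $Z=1$. They have probability $q\ell/N=\varepsilon/3$, and (4) gives $\mathbb E[B_t]\le\varepsilon L$.

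In each problem, $\xi_t$ is nonzero only when $Z$ is drawn, so $\mathbb E[\xi_t^2]\le d^2q/N=\sigma^2$. Both problems therefore belong to $\mathcal C$. Their observations have the same law, while their reference weights differ by

$$dq=\sigma N\sqrt{\frac{\varepsilon}{3\ell}}\ge\frac{K\sigma\sqrt{\varepsilon L}}{11}.$$

On one of them, any estimator errs by at least $K\sigma\sqrt{\varepsilon L}/22$ with probability at least $1/2$.

*The sampling term.* Let $N=\lceil KH/4\rceil$, so that $3H\le N\le KH/3$. Give position $j\in\{1,\dots,N\}$ the feature $\gamma^{N-j}$. The leverage is

$$\frac{N(1-\gamma^2)}{1-\gamma^{2N}}\le\frac{2K/3}{1-e^{-6}}\le K .$$

On leaving position $N$, the agent receives $\pm d$, where $d=\sigma\sqrt N$. At most $m=\lceil n/N\rceil\le2n/N$ payouts are observed. Put $\Delta=1/(6\sqrt m)$, and let the mean payout be $+d\Delta$ in one problem and $-d\Delta$ in the other.

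The values are exactly linear, with $w^\circ=\pm d\Delta/(1-\gamma^N)$, and $\mathbb E[\xi_t^2]\le\sigma^2$. So both problems belong to $\mathcal C$.

The Kullback–Leibler divergence between the two laws of the observations is at most

$$m\Delta\log\frac{1+\Delta}{1-\Delta}\le4m\Delta^2=\frac19.$$

By Pinsker's inequality, their total variation distance is below $1/3$. On one of the problems, any estimator therefore errs, with probability at least $1/3$, by at least

$$d\Delta\ge\frac{\sigma N}{6\sqrt{2n}}\ge\frac{KH\sigma}{34\sqrt n}.$$

The larger of the two lower bounds is at least $\mathcal R/56$. ∎

### A.2 Standard results used in the proofs

**Robbins–Siegmund theorem** (Robbins and Siegmund, 1971). Let $X_j$ and $Y_j$ be nonnegative adapted sequences, and let $\tau_j\ge0$ be summable. If

$$\mathbb E[X_{j+1}\mid\mathcal F_j]\le(1+\tau_j)X_j+\tau_j-Y_j,$$

then almost surely $X_j$ converges to a finite limit and $\sum_jY_j<\infty$.

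**Maximal ergodic inequality.** If $(f_t)$ is stationary, nonnegative and integrable, then for every $\lambda>0$,

$$\mathbb P\Big(\sup_{N\ge1}\frac1N\sum_{i<N}f_{t+i}>\lambda\Big)\le\frac{\mathbb E f_t}{\lambda}.$$

**Brouwer's theorem.** A continuous map from a nonempty compact convex subset of $\mathbb R^k$ to itself has a fixed point. Consequently, if $F$ is continuous and $\langle F(w),w\rangle<0$ on a sphere centred at the origin, then $F$ has a zero inside that sphere.
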